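# Exponentially Many Subproblems in Project Scheduling with Simple Recourse

Claude

*Autonomous unpublished manuscript*

**Summary:** The two-stage project scheduling model can be solved by a sequence of deterministic subproblems whose size does not depend on the number of realizations. It is shown that, with $m$ activities and at most $r$ equally likely realizations each, the one-step selection rule started at the crash times can need $r^{\Omega(m)}$ subproblems even to halve its initial error. The bound extends to wider windows and to pivot rules that treat all activities at comparable rates. In particular, from a suitable vertex the simplex method with a uniformly random improving column needs $2^{\Omega(\sqrt n)}$ pivots, with high probability, on duals of minimum cost flow problems with $n$ rows and columns in total. All bounds concern explicitly constructed worst cases.

## 1. Introduction

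Let a project be given by an acyclic digraph with $m$ activities, each having a random duration with at most $r$ realizations. In the model of CLEEF/GAUL (1982) a time is planned for every activity, deviations are paid for, and the expected cost is minimized under a deadline. Their procedure confines each planned time to one interval between consecutive realizations and solves the resulting problem of FULKERSON (1961). Every activity that fails an optimality test then moves to the neighbouring interval. See CLEEF (1981) for general simple recourse.

The size of the subproblems does not depend on $r$. It remained open whether this removes the difficulty caused by many realizations or moves it into the number of subproblems. Finiteness was proved, and the observed numbers were far below the bound $(r+1)^m$ on the number of selections.

The present paper shows that the worst case is a fixed power of that bound.

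- If $r$ is a multiple of 3, there are planar projects with $24k+1$ activities on which the selection rule, started at the crash times, needs more than $(2r/3)^k$ subproblems. Theorem 1 proves such bounds for a whole class of methods.
- The modified out-of-kilter routine of CLEEF/GAUL also changes the selection inside a subproblem. If these changes are counted, a bound of the same order holds (Theorem 2).
- The same construction forces $2^{\Omega(\sqrt n)}$ pivots of the simplex method with the *random edge* rule, with high probability, and $2^{\Omega(n)}$ pivots with a cyclic rule. Here $n$ is the total number of rows and columns (Theorem 3).

The problem itself is easy: it is the dual of a minimum cost flow problem, for which even polynomial dual simplex methods exist, see ORLIN/PLOTKIN/TARDOS (1993). Bad networks for particular flow algorithms go back to ZADEH (1973), see also DISSER/SKUTELLA (2019). The nested bridges of section 3 are a tension version of their counting idea. Such a network has a long parametric path, but a method that optimizes over a whole cell, or pivots at random, need not follow it. The new step is to place several copies in parallel and out of phase. Each copy blocks progress while the others return to their paths.

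Lower bounds for methods that correct all violations at once are known for abstract cubes, games and Markov decision processes, see SCHURR/SZABÓ (2005), FRIEDMANN (2009), FEARNLEY (2010). For the random edge rule, the best bound for linear programs known to the author is $2^{\Omega(n^{1/4})}$, due to FRIEDMANN/HANSEN/ZWICK (2011). Larger bounds hold for abstract cubes, see MATOUŠEK/SZABÓ (2006), HANSEN/ZWICK (2016). The use of padding to make a random process predictable comes from this work on the random edge rule. For the cyclic rule of CUNNINGHAM (1979) see AVIS/FRIEDMANN (2017). The linear programs in these papers come from Markov decision processes rather than network flows.

Section 2 describes the methods and section 3 the projects. Section 4 bounds the number of subproblems, section 5 treats the simplex method, and section 6 gives an example.

## 2. Formulation of the Problem

Let $(V,X)$ be an acyclic digraph with source $s$ and sink $t$. For a potential $\pi$ on $V$, the *tension* $\Delta\pi_x$ is the potential of the head of $x$ minus that of its tail. Up to a constant, planning the time $d$ for activity $x$ costs

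$$\Phi_x(d)=-o_xd+\mathsf E\left[q_x^+(Y_x-d)^++q_x^-(d-Y_x)^+\right],\qquad -q_x^+<q_x^-\le o_x .$$

For a deterministic activity the expectation is absent. The problem is

$$\sum_x\Phi_x(d_x)=\text{Min!},\qquad d_x\le\Delta\pi_x,\quad \pi_t-\pi_s\le\lambda,\quad y_x^0\le d_x\le y_x. \tag{1}$$

The realizations $y_x^1<\dots<y_x^{r_x}$ of $Y_x$ exceed the crash time $y_x^0\ge0$. For a random activity, $y_x$ exceeds $\lambda$ and all realizations by at least 1. Throughout, $\pi_s=0$. The *extensive form* of (1) is the linear program obtained by writing

$$d_x+\delta_{xl}^+-\delta_{xl}^-=y_x^l,\qquad \delta_{xl}^\pm\ge0, \tag{2}$$

with cost $\mathsf P(Y_x=y_x^l)\,q_x^\pm$ on $\delta_{xl}^\pm$.

The realizations and the two bounds are the *breakpoints* of $x$. A *piece* is a closed interval between consecutive breakpoints. A *window* is an interval whose ends are breakpoints, possibly equal. A *subproblem* is (1) with every $d_x$ restricted to a window.

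An optimal dual solution of a subproblem is an $s$–$t$ flow $w\ge0$, complementary to the precedence and deadline constraints, such that $d_x$ minimizes

$$\Phi_x(d)+w_xd \tag{3}$$

over its window. Activity $x$ *passes* if $d_x$ minimizes (3) over all of $[y_x^0,y_x]$. Otherwise it *fails* in the direction in which (3) decreases, and $d_x$ is the corresponding end of its window. If all activities pass, (1) is solved. For windows of one piece this is test (16) of CLEEF/GAUL.

A *run* is a finite sequence of subproblems, each with an arbitrary optimal primal and dual solution. An activity *moves by $l$ pieces* if the segment between its old and new value meets the interiors of exactly $l$ pieces.

**Definition:** Let $K\ge H\ge1$ be integers. A run is *$(K,H)$-regular* if it can be divided into consecutive *rounds* as follows.

- **(R0)** The first round is one subproblem. Each of its windows contains the lowest piece and has at most $K$ pieces.
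- **(R1)** Every later window contains the preceding value of its activity.
- **(R2)** An activity that passes at the end of a round moves by at most $K$ pieces between then and the end of the next round.
- **(R3)** An activity that fails in the same direction at the end of a round and in every subproblem of the next round moves, during the latter, by at least $H$ pieces in that direction.

The following rules, started as in (R0), give regular runs with one subproblem per round.

**(A)** Every window is one piece, and every failing activity moves to the next piece in the indicated direction. This is selection rule (39) of CLEEF/GAUL. Here $K=H=1$.

**(B)** The window consists of a piece containing $d_x$ and $H$ pieces on either side, as far as these exist. Here $K=2H+1$.

**(C)** The window consists of $d_x$ and all pieces on which (3) does not increase as one moves away from $d_x$. Here $K=H=1$. With one bounded variable per piece, this is column generation that adds all improving columns and discards all strictly unprofitable ones.

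## 3. Construction of the Projects

Fix integers $K\ge H\ge1$ and $\rho,k\ge1$, and set

$$R=2\rho,\quad J=2K+1,\quad \kappa=\lceil K/H\rceil,\quad C=3\kappa+3,\quad \theta=\frac1{3C},\quad \eta=\frac{\theta}{4k+4},$$

$$L_i=2R^i-1,\qquad \gamma_i=(2RJ+2)^{i-1},\qquad L=L_k,\qquad N=C(R^k-1).$$

**Bridges.** The digraph $G_0$ has terminals $a,b$ and no arcs. The digraph $G_i$ has terminals $a,b$, vertices $u,v$, arcs $au,ub,av,vb$, and a copy of $G_{i-1}$ whose terminals $a,b$ are identified with $v,u$, respectively. It is acyclic and planar, with $4i$ arcs and $2i+2$ vertices.

**Tracks.** Define potentials $p(\sigma)$ on $G_i$ for $0\le\sigma\le L_i$, with $p_a=0$, $p_b=\sigma$ and $p(0)=0$. Divide $[0,L_i]$ into $R$ *sweeps* of length $L_{i-1}$, separated by *pauses* of length 1. Let $p_u$ grow at unit speed in the odd sweeps and $p_v$ in the even sweeps. At all other times they are constant.

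Thus $p_u-p_v$ runs back and forth between $0$ and $L_{i-1}$. On the inner copy use its own track at the parameter $p_u-p_v$, shifted by $p_v$. All tensions are nonnegative. They are integers for integer $\sigma$ and have constant speed $0$ or $\pm1$ on each unit interval.

The interval $[0,L_i]$ consists of $R$ maximal intervals on which $p_u$ is linear, the *phases* $1,\dots,R$ of $u$. In each phase one of $au,ub$ grows and the other rests. The same holds for $v$. The $\rho$ integer values at which such an arc rests are its *stops*. Arcs of the inner copy keep the stops they have in $G_{i-1}$.

**Costs.** Each of the four new arcs receives a convex piecewise linear function $f_x$ of its tension. Every stop $y$ contributes the breakpoints $y+l\eta/K$, $l=-K,\dots,K$, which span the *cluster* $[y-\eta,y+\eta]$. At each breakpoint the slope increases by $2\gamma_i$.

Normalize the slopes so that those on the two sides of the stop of phase $l$ are $(lJ-1)\gamma_i$ and $(lJ+1)\gamma_i$. This is consistent because $J=2K+1$. An arc that grows in phase $l$ then has slope $lJ\gamma_i$ there, outside the clusters.

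A *flow* on $G_i$ may have either sign and is conserved at all vertices except $a,b$.

**Lemma 1:** *The following hold for the track of $G_i$.*

(a) *For each integer $0\le j<L_i$, the arcs at stops form the same set $F_j$ for all $\sigma\in(j,j+1)$. It is a spanning forest with two components, separating $a$ from $b$. At $\sigma=0$ and $\sigma=L_i$ the arcs at stops are those of $F_0$ and $F_{L_i-1}$, respectively.*

(b) *At an integer $0<j<L_i$ the arcs at stops form a spanning tree $T_j\supseteq F_{j-1}\cup F_j$.*

(c) *For $0\le j<L_i$ there is a flow $\varphi^j$, with value in $[0,\gamma_{i+1})$, such that $\varphi_x^j$ is the slope of $f_x$ at $\Delta p_x(j+\frac12)$ for $x\notin F_j$, and lies strictly between the two slopes at the stop for $x\in F_j$.*

**Proof:** Use induction on $i$, the case $i=0$ being trivial.

If $\sigma$ is not an integer, or is $0$ or $L_i$, then each of $u,v$ has exactly one of its two new arcs at a stop. The inner parameter is then not an integer, or is an end of its range. So the inner arcs at stops form two trees, containing $u$ and $v$. This gives (a).

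If the integer $j$ is interior to a sweep, the inner arcs at stops form one tree, and $u,v$ are attached to different terminals. Otherwise $j$ is an end of a pause. Then the inner arcs form two trees, and exactly one of $u,v$ changes phase and is attached to both terminals. In either case a spanning tree results. The inclusion in (b) follows by continuity.

For (c), take the inner flow of the unit interval being traversed, or in a pause that of the adjacent unit interval. Its value $\nu$ satisfies $0\le\nu<\gamma_i$. If $u$ is in phase $l$, give its growing arc the flow $lJ\gamma_i$. Conservation gives its resting arc the flow $lJ\gamma_i\pm\nu$, which lies strictly between the required slopes. Do the same at $v$. The resulting value is positive and less than $2(RJ+1)\gamma_i=\gamma_{i+1}$. ∎

**The project.** Take $C$ copies of $G_k$, numbered $c=0,\dots,C-1$, with common terminals $a=s$ and $b$. Add one arc $x_0=bt$. This gives a planar digraph with $m=4kC+1$ arcs.

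Let $h$ be twice a topological numbering of the vertices, with $h_s=0$, and put

$$\lambda=h_b+L+1,\qquad \tau=\pi_b-h_b,\qquad \tau^*=(2N+1)/C=L-1+1/C.$$

In copy $c$ use the potential $\pi-h$, except that $b$ is given the potential

$$\sigma=\tau+c/C .$$

The tension of an arc $x$ in its copy is then $\Delta\pi_x-D_x$, for a constant $D_x\ge1$. Put $y_x^0=D_x$ if $0$ is a stop of $x$, and $y_x^0=D_x-1$ otherwise.

Let $S$ be the sum, over the arcs of all copies, of the largest absolute slope of $f_x$. Put

$$\Omega=12CS\lambda,\qquad M=S+\Omega+1 .$$

The activity $x_0$ is deterministic, with range $[L+1-\tau^*,L+1]$, $D_{x_0}=0$ and $f_{x_0}(d)=\Omega d$. Let $\psi$ be a sum of $m$ unit flows on $s$–$t$ paths, one through each arc. Finally set, up to constants,

$$\Phi_x(d)=f_x(d-D_x)-M\psi_xd. \tag{4}$$

These functions are strictly decreasing, and the slope jumps of each are all equal. They therefore have the form required in section 2: $Y_x$ is uniform on at most $\rho J$ points, $q_x^-=0$, $q_x^+$ is the sum of the jumps, and $-o_x$ is the last slope. All data are rationals with $O(k\log(2\rho K))$ digits. Call this project $\mathcal P(K,H,\rho,k)$.

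A solution is *tight* if $d=\Delta\pi$ and $\pi_t=\lambda$. For tight solutions $d_{x_0}=L+1-\tau$, and the terms with $M$ add up to a constant. The cost is then the sum of the $f_x$ over the copies, minus $\Omega\tau$, plus a constant.

**Lemma 2:** *Suppose a subproblem has a tight feasible solution. Then every optimal solution is tight and has the largest $\tau$ among the tight feasible solutions. In each copy it minimizes $\sum f_x$ subject to the windows and to its value of $\sigma$.*

**Proof:** Take a best tight solution and add a return arc $ts$. By duality there is a circulation $\varphi$ such that each $\varphi_x$ lies in the subdifferential of $f_x$, restricted to its window, at this solution. The return arc is unrestricted.

Call $\varphi_x$ *special* if it is a finite end of its permitted interval, or if this interval is $\mathbb R$ and $\varphi_x=0$. Flow can be pushed around any undirected cycle of nonspecial arcs until one becomes special. So the nonspecial arcs may be assumed to form a forest. Special values are slopes or zero, whence $|\varphi_x|\le S+\Omega<M$ on every arc.

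The flow $w=M\psi-\varphi$ is therefore positive on all arcs. By (4) it proves that the chosen solution is optimal for the subproblem. Complementary slackness now makes every optimal solution tight.

Suppose $\pi$ is optimal and a tight feasible $\pi'$ has larger $\tau$. Raise $\pi$ by a small $\varepsilon$ at all vertices where $\pi'>\pi$. Every tension that changes moves towards its value under $\pi'$, so the windows are respected. The cost changes by at most $(S-\Omega)\varepsilon<0$, a contradiction. The last assertion holds because the copies share only their terminals. ∎

## 4. Sequence of Subproblems

A copy is *on track* if its potential is $p(\sigma)$. Write $I_j=(j+\theta,j+1-\theta)$.

Consider the tight solution with $\tau=1/(2C)$ and all copies on track. Every copy has $\sigma\in I_0$, and every activity lies in its lowest piece. Regard this solution as the end of a round 0. By (R0), (R1) and Lemma 2, *all solutions of a regular run are tight and $\tau$ never decreases.*

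Fix a copy and an integer $0<j<L$. Let $P_j$ be the $a$–$b$ path in $T_j$. The only arc $e_j$ of $T_j\setminus F_j$ lies on $P_j$. Let $z_x$ be the tension of $x$ minus its tension under $p(j)$, with the sign reversed if $P_j$ traverses $x$ backwards. Then

$$\sum_{x\in P_j}z_x=\sigma-j,\qquad |z_y|\le\sum_{x\in T_j}|z_x|\quad\text{for every arc }y\text{ of the copy}. \tag{5}$$

Let $g_x(z_x)$ denote $f_x$ minus $\varphi_x^j$ times the tension. For fixed $\sigma$, the sums $\sum f_x$ and $\sum g_x$ differ by a constant. By Lemma 1 the convex functions $g_x$ have these shapes:

- for $x\notin T_j$, $g_x$ is constant on $[-1+\eta,1-\eta]$;
- for $x\in F_j$, $g_x$ has its unique minimum at $0$;
- $g_{e_j}$ is strictly decreasing up to $\eta$ and constant on $[\eta,1-\eta]$.

For an optimal dual flow $w$ put $\varphi=M\psi-w$. Up to a constant, (3) is then $f_x$ minus $\varphi_x$ times the tension.

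**Lemma 3:** *Suppose that, in a solution of a regular run, a copy has $\sigma\in I_j$ with $0\le j<L$.*

(a) *The potential $p(\sigma)$ is the only minimizer of $\sum f_x$ for this $\sigma$. If in the preceding solution the copy was on track with its parameter in $I_j$, it is still on track.*

(b) *If the copy is on track, all its activities pass.*

(c) *Let the copy be on track and $j+1<L$. Any potential reached by moving each of its activities by at most $K$ pieces has $\sigma\le j+1+\theta$.*

**Proof:** (a) The flow $\varphi^j$ proves that $p(\sigma)$ is optimal and forces the arcs of $F_j$ to their stops. This determines the potential. While $\sigma$ varies in $I_j$, every other arc stays in the interior of one piece. So by (R1) the windows contain the new point of the track.

(b) The flows $\varphi$ and $\varphi^j$ agree outside $F_j$. Each component of this forest has only one terminal, so they agree everywhere.

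(c) Use the coordinates at $j+1$. All arcs of $P_{j+1}$ but one are at their stops, and a cluster has $K$ pieces on each side of its stop. The remaining arc lies in the piece just before its cluster. After the move, therefore, $z_x\le\eta$ on the whole path. By (5), $\sigma\le j+1+(2k+1)\eta$. ∎

A copy is *near $j$* if $|z_x|<1-\eta$ for all its arcs.

**Lemma 4:** *Suppose a copy is near $j$, and the next subproblem yields $|\sigma-j|\le1-\theta$. Then in this subproblem the windows of the arcs of $T_j$ meet $[-\eta,\eta]$, and the copy remains near $j$.*

**Proof:** In the old solution, a tree arc lies in its cluster or in the interior of an adjacent piece. Any other arc lies in the interior of a piece containing $[-1+\eta,1-\eta]$. By (R1), the new windows of tree arcs meet $[-\eta,\eta]$, and the other windows contain $[-1+\eta,1-\eta]$.

Minimize $\sum_{T_j}g_x$ subject only to the tree windows and the equation in (5). In any minimizer, $|z_x|\le\eta$ on $T_j\setminus P_j$. Moreover, $P_j$ cannot contain both an arc with $z_x>\eta$ and an arc with $z_y<-\eta$, since moving both towards their clusters would lower the cost. Hence

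$$\sum_{T_j}|z_x|\le|\sigma-j|+2(2k+1)\eta<1-\eta .$$

By (5) every such minimizer is near $j$. It thus satisfies the omitted windows and minimizes the omitted terms $g_x$. Consequently these minimizers are exactly the optimal solutions for the copy, and Lemma 2 finishes the proof. ∎

The next lemma says that a displaced copy returns to its track.

**Lemma 5:** *Suppose that $3\kappa+2$ consecutive rounds end with $\sigma\in I_j$. Suppose the copy is near $j$ from the solution preceding the first of these ends up to the last. Then it is on track at the last.*

**Proof:** Consider any solution from the first of these ends to the last. Its $\sigma$ lies in $I_j$. The flows $\varphi$ and $\varphi^j$ agree outside $T_j$, so their difference is a flow of some value $\omega$ along $P_j$. Thus, up to constants, (3) equals $g_x(z)-\omega z$ on $P_j$ and $g_x(z)$ elsewhere.

Since $\sigma-j>\theta$, some arc of $P_j$ has $z_x>\eta$. It is interior to a piece, so $\omega$ is its slope. Write $e=e_j$. If $z_e>\eta$, then $\omega=0$. If $z_e\le\eta$, then $\omega>0$, so $e$ fails towards larger $z$ and lies at that end of its window. In this case $z_e\ge-\eta$ by Lemma 4.

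Once $z_e>\eta$, the next window contains $[\eta,1-\eta]$, so this inequality persists. The cluster has $2K<(2\kappa+1)H$ pieces. By (R3), $z_e>\eta$ therefore holds from the $(2\kappa+2)$-th end onwards.

From then on $\omega=0$, and every $x\in F_j$ lies at the point of its window nearest to $0$. Hence $|z_x|\le\eta$. By (R1), $z_x$ can only move towards $0$ and cannot change sign. As long as $z_x\ne0$, the activity fails towards $0$. By (R3) it reaches $0$ within $\kappa$ further rounds. All arcs of $F_j$ are then at their stops. ∎

The *error* of a solution is its cost minus the minimum of (1).

**Theorem 1:** *The project $\mathcal P(K,H,\rho,k)$ is planar and has $4kC+1$ activities, each deterministic or uniform on at most $(2K+1)\rho$ realizations. Every $(K,H)$-regular run on it with at most*

$$N=C\left((2\rho)^k-1\right),\qquad C=3\lceil K/H\rceil+3,$$

*rounds ends with an error greater than half the error of its first solution.*

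**Proof:** For $n=1,\dots,2N$ there is exactly one copy $c$ for which $j=(n+c)/C$ is an integer, and $0<j<L$. The following is proved by induction on $n$.

> $(*)$ Suppose some round ends with $\tau\ge n/C-\theta$. Then the first such round ends with $\tau\le n/C+\theta$, and at the end of the preceding round copy $c$ is on track with $\sigma\in I_{j-1}$.

The first assertion follows from the second by Lemma 3(b), (R2) and Lemma 3(c). If the round in question is round 1, (R0) takes the place of (R2).

For $j=1$, the second assertion follows from Lemma 3(a), starting at round 0.

Let $j\ge2$. By $(*)$ for $n-C$, the copy was on track with $\sigma\in I_{j-2}$ at the end of an earlier round. It was then near $j-1$, and by Lemma 4 it remains so while $\sigma<j-\theta$.

By $(*)$ for $n'=n-C+1,\dots,n-1$, each of the numbers $n'/C$ lies within $\theta$ of the value of $\tau$ at the end of some round. Since $1/C=3\theta$, these rounds are distinct, and in all of them the copy ends with $\sigma\in I_{j-1}$. By monotonicity, at least $C-1=3\kappa+2$ consecutive rounds end in $I_{j-1}$. Lemma 5 puts the copy on track, and Lemma 3(a) keeps it there while $\sigma\in I_{j-1}$. This proves $(*)$.

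The intervals $[n/C-\theta,n/C+\theta]$ are disjoint and none is skipped. After at most $N$ rounds, therefore, $C\tau\le N+\frac13$.

The value $\tau^*$ is feasible for (1), with all copies on track, and no tight solution exceeds it. By Lemma 2 it is attained at the optimum. The total of the $f_x$ over the copies varies by at most $S\lambda=\Omega/(12C)$ among tight solutions. In units of $\Omega/C$, the error of a tight solution thus differs from $2N+1-C\tau$ by at most $\frac1{12}$. The first solution has $C\tau\ge\frac12$, so its error is at most $2N+\frac7{12}$. The last error is at least $N+\frac7{12}$. ∎

**Corollary:** *Let $r$ be a positive multiple of 3 and $k\ge1$. There is a project with $24k+1$ activities and at most $r$ equally likely realizations per activity on which rules* (A) *and* (C)*, started with the lowest pieces, need more than $(2r/3)^k$ subproblems to halve their initial error.*

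This is the case $K=H=1$, $\rho=r/3$. The project has at most $(r+1)^{24k}\le(2r/3)^{48k}$ selections of one piece per activity, so the exponent is optimal up to a constant factor among runs that repeat no selection. For rule (B) one has $C=12$ for every $H$, which gives a bound $(r/H)^{\Omega(m)}$ for $r\ge4H+3$.

The modified out-of-kilter routine of CLEEF/GAUL changes the piece of an activity as soon as a further change of flow would make it fail. Used throughout, it preserves the test for activities that already satisfy it. Each such change starts a new circulation problem. Recording the state at every change of selection gives a sequence of the following kind.

Call $x$ *settled* for $(d,\pi,w)$ if it passes and $d_x\le\Delta\pi_x$, with equality when $w_x>0$.

**Theorem 2:** *On $\mathcal P(1,1,\rho,k)$ consider a sequence of triples $(d,\pi,w)$ with $\pi_t=\lambda$ and $s$–$t$ flows $w\ge0$. Let it lead from an optimal primal and dual solution of the first subproblem of rule* (A) *to an optimum of* (1)*. Suppose that consecutive values of every $d_x$ lie in a common piece, and that settled activities remain settled. Then the sequence has at least $2((2\rho)^k-1)$ members.*

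**Proof:** By $(*)$, the first member has $\tau\le1/C+\theta$. By Lemma 3, the activities of copies 0 and 1 are settled, and so is $x_0$.

A settled random activity has $w_x>0$, because $\Phi_x$ is strictly decreasing and $d_x<y_x$. Hence these two copies and $x_0$ always satisfy $d_x=\Delta\pi_x$. In particular $\tau\ge0$. Each of the two copies minimizes $\sum f_x$ for its $\sigma$, since all its activities pass.

Their parameters differ by $3\theta$. So whenever $\tau\le L-2$, one of them lies in some $I_j$ with $j+1<L$. That copy is on track by the uniqueness in Lemma 3(a). By Lemma 3(c), the next step increases $\tau$ by less than 1. Going from $\tau<1$ to $\tau^*>L-2$ thus takes at least $L-2$ steps, that is, $L-1$ members. ∎

## 5. The Simplex Method

Consider the primal simplex method on the extensive form (2). If the start time of each activity plus $d_x$ is regarded as a further potential, this program is the dual of a minimum cost flow problem.

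The *random edge* rule chooses the entering column uniformly among those with negative reduced cost. The *cyclic* rule visits the activities in an arbitrary fixed cyclic order and makes one pivot whenever the visited activity has such a column. It is CUNNINGHAM's rule if the columns of each activity are listed together: first those raising $d_x$, by decreasing breakpoint, then those lowering it, by increasing breakpoint.

**Theorem 3:** *For every $k\ge1$ and each of the two rules there is a planar project with $O(k)$ activities, and a starting vertex of its extensive form, with the following properties.*

(a) *For the random edge rule, the program has $O(k^2)$ rows and columns, and at least $2^k$ pivots are needed with probability at least $1-e^{-k}$.*

(b) *For the cyclic rule, the program has $O(k)$ rows and columns, and at least $2^k$ pivots are needed.*

**Proof:** Use $\mathcal P(K,H,1,k)$, with $K,H$ chosen below. The first subproblem of rule (A) is the face $\delta^-=0$ of the extensive form. Start at an optimal vertex of this face, and count it as round 1.

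*Regular runs with at most $N$ rounds meet no degenerate vertex.* By $(*)$ and Lemma 4, each copy is always on track in $I_0$ or near some $j$. Its activities at breakpoints therefore form a forest. They can join $a$ to $b$ only if $\sigma$ is within $\theta$ of an integer, which holds for at most one copy. The activity $x_0$ is interior to its range. So the activities at breakpoints, together with the return arc $ts$, contain no cycle. At a vertex they form a spanning tree.

*Pivots are subproblems.* At such a vertex keep $\pi$ and $d$ basic. Off the tree, $\varphi_x$ is a slope of $f_x$. As in Lemma 2, $|\varphi_x|<M$ and $w>0$. Hence the slacks of the precedence and deadline constraints have positive reduced costs.

A nonbasic $\delta_{xl}^\pm$ whose partner is basic has reduced cost $q_x^+/r_x>0$. The remaining reduced costs are the directional derivatives of (3) for the tree activities. Thus the improving columns correspond one-to-one to the failing activities.

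A pivot solves the subproblem with these windows: the adjacent piece for the chosen activity, single points for the other tree activities, and the current pieces for the rest. This gives (R1).

An activity chosen $l$ times during a round moves by at most $l+1$ pieces. If it fails in the same direction at the start of the round and after every pivot, it advances one piece each time it is chosen and is otherwise fixed.

For (b), let each further round be one cycle through the activities. The run is $(2,1)$-regular, so $C=9$ and $r_x\le5$. Theorem 1 gives at least $N-1\ge2^k$ pivots.

For (a), take $K=4H$. Then $C=15$, $m=60k+1$ and $N=15(2^k-1)$, independently of $H$. Put

$$H=4\left\lceil k+\ln(2mN)\right\rceil=O(k).$$

Each activity has at most $8H+1$ realizations, so the program has the stated size.

Give the activities independent Poisson clocks of rate 1, and pivot whenever the clock of a failing activity rings. This produces exactly the random edge rule. Let the further rounds be consecutive time intervals of length $2H$.

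By the Chernoff bounds, a Poisson variable with mean $2H$ lies outside $[H,4H-1]$ with probability at most

$$e^{-H/4}+e^{-2H/3}\le2e^{-H/4}.$$

So with probability at least $1-2mNe^{-H/4}\ge1-e^{-k}$, every clock rings between $H$ and $K-1$ times in each of the rounds $2,\dots,N$. Then (R2) and (R3) hold. By Theorem 1 no optimum is reached in these rounds, and each of them contains a pivot. Hence at least $N-1\ge2^k$ pivots are made. ∎

## 6. Example

Take $K=H=\rho=1$ and $k=2$, and denote the two innermost vertices by $u',v'$. Tab. 1 lists the tensions on the track, with stops in bold type, and the paths $P_j$.

**Tab. 1**

| $\sigma$ | $au$ | $ub$ | $av$ | $vb$ | $vu'$ | $u'u$ | $vv'$ | $v'u$ | $P_\sigma$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | 0 | **0** | **0** | 0 | 0 | **0** | **0** | 0 | |
| 1 | 1 | **0** | **0** | 1 | **1** | **0** | **0** | 1 | $a\,v\,u'\,u\,b$ |
| 2 | 2 | **0** | **0** | 2 | **1** | 1 | **0** | **2** | $a\,v\,v'\,u\,b$ |
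| 3 | **3** | **0** | **0** | 3 | **1** | 2 | 1 | **2** | $a\,u\,b$ |
| 4 | **3** | 1 | **0** | **4** | **1** | 2 | 1 | **2** | $a\,v\,b$ |
| 5 | **3** | 2 | 1 | **4** | **1** | 1 | **0** | **2** | $a\,u\,v'\,v\,b$ |
| 6 | **3** | 3 | 2 | **4** | **1** | **0** | **0** | 1 | $a\,u\,u'\,v\,b$ |
| 7 | **3** | 4 | 3 | **4** | 0 | **0** | **0** | 0 | |

Each arc has only one stop, but the signed sums of stops along the paths take all values $1,\dots,6$. For instance, $P_5$ gives $3-2-0+4=5$. The project has six such copies. After one has been pushed past a blocking path, the other five delay the method for the five subproblems that Lemma 5 requires.

With $k=20$ the project has 481 activities with at most three realizations each, and rule (A) needs more than $6\cdot10^6$ subproblems. With $k=6$ and $\rho=10$ it has 145 activities with at most 30 equally likely realizations each, and more than $3.8\cdot10^8$ are needed.

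These projects have clustered realizations, and costs and times of very different magnitudes. The theorems make no assertion about typical data.
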